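# LIMITS OF BRÉZIS–NIRENBERG–STAMPACCHIA CONDITIONS FOR VECTOR SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chadli and Mahdioui proposed to replace cone semicontinuity in vector saddle point theorems by a condition of Brézis–Nirenberg–Stampacchia type. Their paper contains two versions of this condition, a separate one and a coupled one. We study their limits for properly quasiconvex-quasiconcave functions on compact convex sets that are semicontinuous on polytopes. The separate condition guarantees a weak saddle point if and only if both sets are finite dimensional or one is a singleton. For cone-convex-concave functions that are semicontinuous on polytopes, it suffices in every dimension. For the mixed strong-weak problem proposed by these authors, the coupled condition guarantees a solution on all compact convex sets if and only if the ordering cone is a half-space. The half-space case needs a new proof, because the published argument rests on a false intersection property.

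## 1. INTRODUCTION

Throughout, $U$ and $V$ are nonempty compact convex subsets of real Hausdorff topological vector spaces. We fix a real topological vector space $Z$ and a closed convex cone $C\ne Z$ with nonempty interior. We write $z\le z'$ if $z'-z\in C$, and $z\ll z'$ if $z'-z\in\operatorname{int}C$.

Given $f:U\times V\to Z$, the vector saddle point problem asks for $(u_0,v_0)\in U\times V$ such that
$$(VSP)\qquad f(u,v_0)\not\ll f(u_0,v_0)\ \text{ and }\ f(u_0,v_0)\not\ll f(u_0,v)\quad\text{for all }(u,v)\in U\times V.$$
Its mixed strong-weak form asks that
$$(VSP)_1\qquad f(u_0,v_0)\le f(u,v_0)\ \text{ and }\ f(u_0,v_0)\not\ll f(u_0,v)\quad\text{for all }(u,v)\in U\times V.$$
For $Z=\mathbb R$ and $C=\mathbb R^+$, both are the ordinary saddle point problem.

Sion [8] proved that a real function on $U\times V$ has a saddle point if it is quasiconvex and lower semicontinuous in $u$, and quasiconcave and upper semicontinuous in $v$. Brézis, Nirenberg and Stampacchia [1] showed that the minimax equality needs only finite dimensional semicontinuity in one of the variables; see [4] for further weakenings. They also replaced semicontinuity in Ky Fan's inequality by a condition on nets and segments. Vector saddle points under cone semicontinuity were studied by Tanaka [9] and Kimura–Tanaka [5]. Weaker semicontinuity notions for vector equilibrium problems appear in [6].

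Chadli and Mahdioui [2] adapted the condition on nets and segments to $(VSP)$. Their Proposition 2.2 shows that cone semicontinuity implies a *separate* condition (S), in which one variable moves at a time. Their existence theorem, Theorem 3.2, assumes a *coupled* condition (B), in which both variables move. In their conclusion they suggest that $(VSP)_1$ can be treated in the same way.

Even continuity does not imply (B). So a true relaxation of semicontinuity would require replacing (B) by (S). We examine this improvement and the proposed extension to $(VSP)_1$. Under the other hypotheses of [2], recalled as (H) below, the answers are as follows.

* Condition (S) guarantees a solution of $(VSP)$ exactly when both sets are finite dimensional or one is a singleton (Theorem 3.1). For real functions, it guarantees the minimax equality exactly when at least one set is finite dimensional (Theorem 3.2).
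* The coupled condition, transcribed for $(VSP)_1$, guarantees a solution for all $U,V$ exactly when $C$ is a half-space (Theorem 4.1). For every other cone there is a counterexample that is continuous on polytopes and also satisfies (B).

There is also a positive result. If some positive linear scalarization of $f$ satisfies (H), then cone semicontinuity is needed only at points that are not weakly optimal (Theorem 3.3). As a consequence, (S) suffices for cone-convex-concave functions that are semicontinuous on polytopes.

Section 2 states and compares the conditions. Section 3 treats the separate condition and Section 4 the coupled one.

## 2. PRELIMINARIES

A *polytope* is the convex hull of a nonempty finite set. We fix $e\in\operatorname{int}C$. Let $C^+$ be the set of nonzero continuous linear functionals that are nonnegative on $C$. It is nonempty by the Hahn–Banach theorem, and its elements are positive on $\operatorname{int}C$. The cone is a *half-space* if $C=\{\ell\ge0\}$ for some $\ell\in C^+$. Given $u_0,u$ and $v_0,v$, we put
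$$u_t=(1-t)u_0+tu,\qquad v_t=(1-t)v_0+tv\qquad(0\le t\le1).$$

**Definition 2.1** (see [2, 9]). Let $h:U\to Z$.

1. $h$ is *$C$-properly quasiconvex* if, for all $u_0,u,t$, either $h(u_t)\le h(u_0)$ or $h(u_t)\le h(u)$.
2. $h$ is *$C$-convex* if $h(u_t)\le(1-t)h(u_0)+th(u)$ for all $u_0,u,t$.
3. $h$ is *$C$-lower semicontinuous* ($C$-lsc) at $u_0$ if, for each $d\in\operatorname{int}C$, we have $h(u_0)-d\ll h(w)$ for all $w$ near $u_0$.
4. $u_0$ is a *weak minimizer* of $h$ if no $u$ satisfies $h(u)\ll h(u_0)$.

The *sections* of $f$ are the functions $f(\cdot,v)$, $v\in V$, and $-f(u,\cdot)$, $u\in U$. Hypotheses (i) and (ii) of [2, Theorem 3.2] read as follows.

**(H)** Every section of $f$ is $C$-properly quasiconvex, and its restriction to each polytope is $C$-lsc.

The coercivity hypothesis of that theorem is vacuous on compact sets. Real functions are always understood with $C=\mathbb R^+$. If $f$ satisfies (H), then so does $\ell\circ f$ for every $\ell\in C^+$.

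**Definition 2.2.** Each implication below is required for every $(u,v)\in U\times V$ and every net $(u_\alpha,v_\alpha)\to(u_0,v_0)$ in $U\times V$.

**(S)** If $f(u_t,v_0)\not\ll f(u_\alpha,v_0)$ and $f(u_0,v_\alpha)\not\ll f(u_0,v_t)$ for all $\alpha,t$, then $f(u,v_0)\not\ll f(u_0,v_0)$ and $f(u_0,v_0)\not\ll f(u_0,v)$.

**(B)** If $f(u_t,v_t)\not\ll f(u_\alpha,v_t)$ and $f(u_t,v_\alpha)\not\ll f(u_t,v_t)$ for all $\alpha,t$, then $f(u,v_0)\not\ll f(u_0,v_0)$ and $f(u_0,v_0)\not\ll f(u_0,v)$.

**(B₁)** If $f(u_\alpha,v_t)\le f(u_t,v_t)$ and $f(u_t,v_\alpha)\not\ll f(u_t,v_t)$ for all $\alpha,t$, then $f(u_0,v_0)\le f(u,v_0)$ and $f(u_0,v_0)\not\ll f(u_0,v)$.

Condition (S) is the conclusion of [2, Proposition 2.2], and (B) is hypothesis (iii) of [2, Theorem 3.2]. No condition for $(VSP)_1$ is written out in [2]. We obtain (B₁) from (B) by the same change of relation that turns $(VSP)$ into $(VSP)_1$.

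For real functions, (B) and (B₁) coincide and say that
$$f(u_\alpha,v_t)\le f(u_t,v_t)\le f(u_t,v_\alpha)\ \ \forall\alpha,t\quad\Longrightarrow\quad f(u_0,v)\le f(u_0,v_0)\le f(u,v_0).\tag{1}$$
The words "by symmetry" will refer to exchanging the variables and changing the sign of $f$. This preserves (H), (S), (B) and $(VSP)$.

We say that $h:U\to Z$ has property **(P)** if, whenever $h(u)\ll h(u_0)$, there is a neighborhood $W$ of $u_0$ such that each $w\in W$ satisfies $h(u_t)\ll h(w)$ for some $t$. For a real function that is lsc on segments, this means
$$h(u)<h(u_0)\quad\Longrightarrow\quad u_0\notin\overline{\{h\le\min\nolimits_{[u_0,u]}h\}}.\tag{2}$$

**Proposition 2.1.** *Condition (S) holds if and only if every section has (P). Condition (B) implies (S).*

*Proof.* Taking $v=v_\alpha=v_0$ in either (S) or (B) gives the contrapositive of (P) for $f(\cdot,v_0)$. Taking $u=u_\alpha=u_0$ gives it for $-f(u_0,\cdot)$. Conversely, these two contrapositives together give (S). ∎

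**Remark 2.1.** The continuous function $f(x,y)=-\max\{x,y\}$ on $[0,1]^2$ satisfies (H) and (S). It violates (1) for the constant net at $(0,0)$ and $(u,v)=(1,1)$. Thus (B) is not a relaxation of semicontinuity.

**Remark 2.2.** The proof of [2, Theorem 3.2] uses the last displayed relation in the proof of [2, Lemma 3.1]. For a real function on a product of polytopes, that relation asserts that some $(u_0,v_0)$ satisfies
$$f(u_0,y)\le f(x,y)\le f(x,v_0)\quad\text{for all }(x,y).$$
This fails for $f(x,y)=xy$ on $[-1,1]^2$, which satisfies (H) and (B). Indeed, $y=1$ forces $u_0=-1$, whereas $y=-1$ forces $u_0=1$. We therefore use no existence result from [2].

**Lemma 2.1.** *Let $g:U\times V\to\mathbb R$ be bounded and satisfy (H). There is a convergent net $(a_\alpha,b_\alpha,c_\alpha)\to(u^*,v^*,c)$ in $U\times V\times\mathbb R$ such that, for any polytopes $P\subset U$ and $Q\subset V$, eventually*
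$$g(a_\alpha,v)\le c_\alpha\le g(u,b_\alpha)\quad\text{for all }u\in P,\ v\in Q.\tag{3}$$

*Proof.* Order the pairs of polytopes by inclusion. On each pair, Sion's theorem gives a saddle point $(a_\alpha,b_\alpha)$, with value $c_\alpha$. Pass to a convergent subnet. ∎

## 3. THE SEPARATE CONDITION: A CLASSIFICATION OF THE DOMAINS

The main results of this section are the following.

**Theorem 3.1.** *For given $U,V,Z,C$, the following are equivalent:*

(a) *$(VSP)$ has a solution for every $f:U\times V\to Z$ satisfying (H) and (S);*

(b) *$U$ and $V$ are both finite dimensional, or one of them is a singleton.*

**Theorem 3.2.** *The equality $\inf_U\sup_Vf=\sup_V\inf_Uf$ holds for every real $f$ satisfying (H) and (S) if and only if at least one of $U,V$ is finite dimensional.*

Both counterexamples are built from the same functions. Let $K$ be an infinite dimensional convex subset of a Hausdorff topological vector space, and choose affinely independent points $y_1,y_2,\dots$ in $K$. For $y\in\operatorname{co}\{y_n:n\ge1\}$, let $p(y)$ and $q(y)$ be the smallest and the largest index of a nonzero barycentric coordinate of $y$. Put $p(y)=0$ at all other points of $K$.

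**Lemma 3.1.** *Let $j\ge1$ be an integer and let $r\le0$. Define $k(y)=1+1/q(y)$ if $p(y)\ge j$, and $k(y)=r$ otherwise. Then $-k$ is quasiconvex, is lsc on polytopes, and has (P).*

*Proof.* Put $\Delta_n=\operatorname{co}\{y_j,\dots,y_n\}$ for $n\ge j$, and $\Delta_\infty=\bigcup_n\Delta_n$. Every superlevel set of $k$ is one of the convex sets $\emptyset$, $\Delta_n$, $\Delta_\infty$, $K$.

Let $Q$ be a polytope. The set $Q\cap\Delta_\infty$ is finite dimensional, so it lies in the affine hull of some $\Delta_n$. By affine independence it equals $Q\cap\Delta_n$, which is closed. Hence $-k$ is lsc on $Q$.

At a level that is a value of $k$, the superlevel set is $K$ or some $\Delta_n$ with $n$ finite. These sets are closed in $K$, which gives (2) for $-k$. ∎

We also use a standard fact: on a finite dimensional convex set, a quasiconvex function that is lsc on segments is lsc. To see this, let $x$ be in the closure of a sublevel set $L$, and let $w$ be in the relative interior of $L$. Then $[w,x)\subset L$, and so $x\in L$.

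*Proof of Theorem 3.1.* Fix $\ell\in C^+$.

(b)⇒(a). If both sets are finite dimensional, Sion's theorem applies to $\ell\circ f$. Its saddle points solve $(VSP)$.

Suppose that $V=\{v_0\}$ and that $h=f(\cdot,v_0)$ has no weak minimizer. We use the usual transfer continuity argument; compare [10]. By (P) and compactness, there are finitely many segments such that every $w\in U$ satisfies $h(w')\ll h(w)$ for some $w'$ on one of them. This fails when $w$ minimizes $\ell\circ h$ on the convex hull of these segments. The case where $U$ is a singleton follows by symmetry.

(a)⇒(b). Suppose that (b) fails. By symmetry, assume that $V$ is infinite dimensional and that $U$ contains a nondegenerate segment, which we identify with $[0,1]$. Define $p,q$ on $V$ as above, put $\tau(v)=p(v)/(p(v)+1)$, and set
$$g(u,v)=\begin{cases}1+1/q(v),&0\le u<\tau(v),\\ u-1,&\tau(v)\le u\le1,\\ 3,&u\in U\setminus[0,1].\end{cases}$$

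Each nonempty sublevel set of $g(\cdot,v)$ is either $U$ or a closed subinterval of $[0,1]$. Thus $g(\cdot,v)$ is quasiconvex and lsc on $U$.

For $u\in[0,1)$, the function $g(u,\cdot)$ is as in Lemma 3.1, with $r=u-1$ and with $j$ the least positive integer such that $j/(j+1)>u$. For every other $u$ it is constant. Hence $g$ satisfies (H) and (S).

However, $\min_Ug(\cdot,v)=\tau(v)-1<0$ for every $v$, while $\max_Vg(u,\cdot)\ge0$ for every $u$. So $g$ has no saddle point. The function $f=g\,e$ satisfies (H) and (S), and $(VSP)$ has no solution for it. ∎

*Proof of Theorem 3.2.* Sufficiency is a case of the minimax theorem of [1], whose proof is short here. Suppose that $U$ is finite dimensional, so that every $f(\cdot,v)$ is lsc. Let $r>\sup_V\inf_Uf$. Sion's theorem on $U\times Q$, for polytopes $Q\subset V$, shows that the compact sets $\{f(\cdot,v)\le r\}$ have the finite intersection property. Hence $\inf_U\sup_Vf\le r$. The other case is symmetric.

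If both sets are infinite dimensional, define $p,q$ on each of them. We use a variant of the classical game of naming the larger integer:
$$f(u,v)=\begin{cases}-1-1/q(u),&p(u)>p(v),\\ 1+1/q(v),&p(v)\ge\max\{p(u),1\},\\ 0,&p(u)=p(v)=0.\end{cases}$$
Lemma 3.1 applies to $f(u,\cdot)$ with $j=\max\{p(u),1\}$, and to $-f(\cdot,v)$ with $j=p(v)+1$. So $f$ satisfies (H) and (S). Yet
$$\sup_V\inf_Uf\le-1<1\le\inf_U\sup_Vf.\qquad∎$$

**Remark 3.1.** In both examples, every section has closed sublevel sets at all the values that it takes. In other words, it is lower pseudocontinuous in the sense of Morgan and Scalzo [7]. Thus, outside case (b) of Theorem 3.1, pseudocontinuity of the sections cannot replace their semicontinuity in Sion's theorem, even when semicontinuity on polytopes is kept.

We now show what can be saved.

**Theorem 3.3.** *Suppose that*

(i) *$\ell\circ f$ satisfies (H) for some $\ell\in C^+$;*

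(ii) *every section of $f$ is $C$-lsc at each point that is not one of its weak minimizers.*

*Then $(VSP)$ has a solution.*

*Proof.* Put $g=\arctan\circ\,\ell\circ f$. Fix $v$, write $h=g(\cdot,v)$, and let $M$ be the set of weak minimizers of $f(\cdot,v)$. By (ii), $M$ is closed and $h$ is lsc at every point outside $M$. We claim that
$$\inf_Mh=\inf_Uh.\tag{4}$$

By compactness, some $u_0$ belongs to $\overline{\{h\le r\}}$ for all $r>\inf_Uh$. If $u_0$ minimizes $h$, then $u_0\in M$ and (4) holds. Otherwise, let $\inf_Uh<r<h(u_0)$ and $L=\{h\le r\}$. On a segment from $u_0$ to a point of $L$, let $w$ be the first point that lies in $L$. Since $\overline L$ is convex, $[u_0,w)\subset\overline L\setminus L$. The function $h$ is not lsc at any point of this half-open segment, so the segment lies in $M$. Hence $w\in M$ and $h(w)\le r$. This proves (4).

Now take the net of Lemma 2.1. Suppose that $g(\cdot,v^*)$ takes a value below $c$. By (4), some weak minimizer $u$ of $f(\cdot,v^*)$ satisfies $g(u,v^*)<c$. By (3), $g(u,\cdot)$ is not upper semicontinuous at $v^*$. So (ii) shows that $v^*$ is a weak minimizer of $-f(u,\cdot)$, and $(u,v^*)$ solves $(VSP)$.

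The case where $g(u^*,\cdot)$ takes a value above $c$ is symmetric. In the remaining case, $(u^*,v^*)$ is a saddle point of $g$, and therefore solves $(VSP)$. ∎

Call $h$ *semistrict* if $h(u)\ll h(u_0)$ implies $h(u_t)\ll h(u_0)$ for $0<t\le1$. Every $C$-convex function is semistrict.

**Corollary 3.1.** *Let $f$ satisfy (S). Then $(VSP)$ has a solution in each of the following cases:*

(a) *the sections of $f$ are $C$-convex and are $C$-lsc on polytopes;*

(b) *$f$ satisfies (H) and its sections are semistrict.*

*Proof.* Hypothesis (i) of Theorem 3.3 holds in both cases. To check (ii), let $h$ be a section, let $h(u)\ll h(u_0)$, and let $d\in\operatorname{int}C$. Choose $s>0$ such that $h(u_0)-d\ll h(u_t)$ for $0\le t\le s$. Since $h(u_s)\ll h(u_0)$, property (P) applies to the segment $[u_0,u_s]$. It gives $h(u_0)-d\ll h(w)$ for all $w$ near $u_0$. ∎

**Remark 3.2.** Theorem 3.3 contains the compact case of [2, Theorem 4.3]. For real functions it is just Sion's theorem, because a real function is lsc at its minimizers. For vector functions, hypothesis (ii) is strictly weaker than cone semicontinuity.

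For example, let $U=V$ be the ball of radius $2$ in $\ell_1$ with the weak\* topology, and let $C=\mathbb R^2_+$. Put
$$\sigma(u)=\sum_nu_n,\qquad d(u)=(\|u\|-1)^+,\qquad h=(d+\sigma,\ d-\sigma).$$
The points of the unit ball minimize the sum of the two coordinates of $h$, so they are weak minimizers. At every other point $h$ is $C$-lsc, because $d\pm\sigma$ majorizes the lsc function $2\sum_nu_n^\pm-1$ and agrees with it there. But the unit vectors tend to $0$ and have image $(1,-1)$, so $h$ is not $C$-lsc at $0$. Theorem 3.3 and Corollary 3.1(a) apply to $f(u,v)=h(u)-h(v)$.

## 4. THE COUPLED CONDITION: A CLASSIFICATION OF THE CONES

The main result of this section is the following.

**Theorem 4.1.** *For given $Z$ and $C$, the following are equivalent:*

(a) *for all compact convex $U,V$, problem $(VSP)_1$ has a solution whenever $f$ satisfies (H) and (B₁);*

(b) *$C$ is a half-space.*

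*If $C$ is not a half-space, there is a counterexample with $U=[0,1]$ and $V$ metrizable. It also satisfies (B), has totally ordered range, and is continuous on $U\times Q$ for every polytope $Q\subset V$.*

We give the counterexample first.

*Proof of (a)⇒(b) and of the last assertion.* Suppose that $C$ is not a half-space.

**Step 1: a curve in $Z$.** There is $b\in C$ outside $\operatorname{int}C\cup(-C)$. Otherwise $\partial C\subset-C$. For $z\notin C$, the segment from $e$ to $z$ meets $\partial C$, which then forces $z\in-C$. Thus $Z=C\cup(-C)$, and $C=\{\ell\ge0\}$ for any $\ell\in C^+$, a contradiction.

Put $\gamma(r)=r^+e+rb$, where $r^+=\max\{r,0\}$. For $r<s$, the vector $\gamma(s)-\gamma(r)$ lies in $\operatorname{int}C$ if $r^+<s^+$, and is a positive multiple of $b$ otherwise. Hence, for all real $r,s$,
$$\gamma(r)\le\gamma(s)\iff r\le s,\qquad\gamma(r)\ll\gamma(s)\iff r^+<s^+.\tag{5}$$

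**Step 2: the function.** Let $V$ be the set of nonnegative sequences $v=(v(n))_{n\ge1}$ with $\sum_nv(n)\le1$. It is a compact convex subset of $\mathbb R^{\mathbb N}$. Define
$$\varphi(v)=\sum_n\Big(1-\frac1n\Big)v(n),\qquad\Phi(r,v)=\sum_n\Big(1-\frac1n\Big)2^{-nr^+}v(n)-r\quad(r\in\mathbb R).$$
Then $0\le\varphi<1$ and $\sup_V\varphi=1$. The function $\Phi(r,\cdot)$ is affine, and it is continuous on $V$ when $r>0$. The function $\Phi(\cdot,v)$ is a continuous decreasing bijection of $\mathbb R$.

For $x\in[0,1]$, let $\rho(x,v)$ be the solution $r$ of $\Phi(r,v)=x$. Thus
$$\rho(x,v)-r\ \text{ has the same sign as }\ \Phi(r,v)-x.\tag{6}$$
The following facts are consequences of (6) and the definition of $\Phi$.

* $\rho$ is strictly decreasing in $x$, quasiconcave in $v$, and continuous on $[0,1]\times Q$ for every polytope $Q$.
* $\rho(x,v)>0$ if $x<\varphi(v)$, and $\rho(x,v)=\varphi(v)-x$ otherwise.
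* $\rho^+$ is continuous on $[0,1]\times V$, because $\{\rho>r\}$ and $\{\rho<r\}$ are open for every $r>0$.

Set
$$g(x,v)=(1-x)\rho(x,v),\qquad f=\gamma\circ g,\qquad\pi(v)=\frac{1+\varphi(v)}2.$$
On $[0,\varphi(v)]$, the function $g(\cdot,v)$ is a product of two nonnegative strictly decreasing functions. On $[\varphi(v),1]$ it equals $(1-x)(\varphi(v)-x)$. So it decreases strictly on $[0,\pi(v)]$ and increases strictly on $[\pi(v),1]$.

By (5), $f$ satisfies (H) and has totally ordered range. It is continuous on each $[0,1]\times Q$.

**Step 3: there is no solution.** By (5), a solution $(x,v)$ of $(VSP)_1$ must have $x=\pi(v)$, and $v$ must maximize $g^+(x,\cdot)$. Since $\varphi(v)<x<1$, we have $g^+(x,v)=0$. But some $w\in V$ has $\varphi(w)>x$, and then $g^+(x,w)>0$.

**Step 4: conditions (B₁) and (B).** Let $(x_\alpha,v_\alpha)\to(x_0,v_0)$, fix $(x,v)$, and write $x_t=(1-t)x_0+tx$. We can pass to the limit in the premises, because $g(\cdot,v_t)$ and $g^+$ are continuous. By (5), the premise of (B) gives, for all $t$,
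$$g^+(x_0,v_t)\le g^+(x_t,v_t)\le g^+(x_t,v_0).\tag{7}$$
The premise of (B₁) gives (7) and also
$$g(x_0,v_t)\le g(x_t,v_t).\tag{8}$$

*The conclusions in the first variable.* Suppose that $g(x,v_0)<g(x_0,v_0)$. Then $\pi(v_0)-x_0$ is nonzero and has the sign of $x-x_0$. Since $\pi$ is affine, $x_t$ lies strictly between $x_0$ and $\pi(v_t)$ for small $t>0$. Hence $g(x_t,v_t)<g(x_0,v_t)$, contrary to (8). This proves the first conclusion of (B₁).

If moreover $g^+(x,v_0)<g^+(x_0,v_0)$, then $g(x_0,v_t)>0$ for small $t$, and the same inequality contradicts (7). This proves the first conclusion of (B).

*The conclusion in the second variable.* This conclusion is common to (B) and (B₁), and we derive it from (7). Suppose that $g^+(x_0,v)>g^+(x_0,v_0)$. Then
$$x_0<\varphi(v)\quad\text{and}\quad\rho(x_0,v)>\rho(x_0,v_0).$$
If $x>x_0$, then $g^+(x,v)<g^+(x_0,v)$, contrary to (7) at $t=1$. So $x\le x_t\le x_0<1$ for all $t$. To contradict the second inequality in (7), it suffices to find $t$ such that $\rho^+(x_t,v_t)>\rho^+(x_t,v_0)$. There are three cases.

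* If $\varphi(v_0)\le x$, take $t=1$. Then $\rho(x,v)>0\ge\rho(x,v_0)$.
* If $x<\varphi(v_0)<x_0$, take $t\in(0,1)$ with $x_t=\varphi(v_0)$. Then $\varphi(v_t)>x_t$, so $\rho(x_t,v_t)>0=\rho(x_t,v_0)$.
* If $x_0\le\varphi(v_0)$, put $r_t=\rho(x_t,v_0)\ge0$. By (6), $\Phi(r_0,v)>x_0$. By continuity, $\Phi(r_t,v)>x_t$ for small $t>0$. Since $\Phi(r_t,v_0)=x_t$ and $\Phi(r_t,\cdot)$ is affine, we get $\Phi(r_t,v_t)>x_t$. Thus $\rho(x_t,v_t)>r_t$.

So $f$ satisfies both (B₁) and (B). ∎

If $C=\{\ell\ge0\}$, then (H), (B₁) and $(VSP)_1$ for $f$ are the same as (H), (1) and the saddle point problem for $\ell\circ f$. The implication (b)⇒(a) therefore amounts to the next proposition. Its statement is the compact case of [2, Corollary 3.1]. In view of Remark 2.2, we give a different proof.

**Proposition 4.1.** *Every real function on $U\times V$ satisfying (H) and (B) has a saddle point.*

We need three lemmas. The first turns a failure of semicontinuity into a jump along a segment.

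**Lemma 4.1.** *Let $k:V\to\mathbb R$ be such that $-k$ is quasiconvex, is lsc on segments, and has (P). Suppose that $k(v)<c$ and that $v\in\overline{\{k\ge r\}}$ for all $r<c$. Then there is $v_0\in V$ such that $k(v_0)>c$ and $k=k(v)$ on $(v_0,v]$.*

*Proof.* If $k(w)>k(v)$, then (2) gives $\max_{[v,w]}k\ge c$. Every neighborhood of $v$ contains a neighborhood that is star-shaped about $v$. The latter contains such a point $w$, and hence the whole segment $[v,w]$. So $v\in\overline{\{k\ge c\}}$. Applying (2) again gives
$$k(w)>k(v)\quad\Longrightarrow\quad\max_{[v,w]}k>c.\tag{9}$$

Fix $w$ with $k(w)>k(v)$. Let $v_0$ be the point of $[v,w]$ nearest to $v$ at which $k\ge c$. On $(v_0,v]$ we have $k\ge k(v)$ by quasiconcavity, and $k\le k(v)$ by (9). Finally, (9) applied to $v_0$ gives $k(v_0)>c$. ∎

The second lemma is the only place where (B) is used beyond its consequence (S).

**Lemma 4.2.** *Let the real function $f$ satisfy (H) and (B). Let $u_0,u'\in U$, let $v_0\ne v$ be points of $V$, and let $m<r$. Suppose that*

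(a) *$f(u_0,\cdot)=m$ on $(v_0,v]$, and $f(u_0,v_0)>r$;*

(b) *$f(\cdot,v)\ge m$ on $[u_0,u']$;*

(c) *$f(u',\cdot)\le r$ on $[v_0,v]$.*

*Then some $u\in[u_0,u']$, $u\ne u_0$, satisfies*
$$f(u,v_0)<f(u,v)=m=\max_{[v_0,v]}f(u,\cdot).$$

*Proof.* Let $u$ be the point of $[u_0,u']$ nearest to $u_0$ at which $f(\cdot,v_0)\le r$. Then $u\ne u_0$. For $0\le t<1$ and $w\in(v_0,v]$, we have
$$m\le f(u_t,w)\le r<f(u_t,v_0).\tag{10}$$
The last inequality follows from the choice of $u$. The middle one follows from quasiconvexity on $[u_0,u']$, and the first from quasiconcavity on $[v_0,v]$.

Consequently,
$$f(u_0,v_t)\le f(u_t,v_t)\le f(u_t,v_0)$$
for $0<t<1$. These inequalities are trivial at $t=0$, and the first one holds at $t=1$ by (b). But the conclusion of (1) fails, since $f(u,v_0)<f(u_0,v_0)$. Applying (1) to the constant net at $(u_0,v_0)$, we see that the second inequality must fail at $t=1$:
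$$f(u,v_0)<f(u,v).\tag{11}$$

Put $\mu=\max\{m,f(u,v_0)\}$. Suppose that $f(u,w)>s>\mu$ for some $w\in(v_0,v]$ and some real $s$. By semicontinuity on segments, there are $w'\in(v_0,w)$ and $t<1$ such that $f(u,w')<s$ and $f(u_t,w)>s$. Quasiconcavity and (10) give $f(u_t,w')>s$. On the other hand, quasiconvexity gives
$$f(u_t,w')\le\max\{m,f(u,w')\}<s.$$
This contradiction shows that $f(u,\cdot)\le\mu$ on $[v_0,v]$. Together with (11) and (b), it yields $f(u,v)=\mu=m$. ∎

The third lemma is an elementary compact version of Daneš's drop theorem [3]. It allows us to do without local convexity.

**Lemma 4.3.** *Let $E$ and $D$ be disjoint nonempty compact convex subsets of a Hausdorff topological vector space. Then some $x\in E$ satisfies $E\cap\operatorname{co}(\{x\}\cup D)=\{x\}$.*

*Proof.* For $x\in E$, the set $E_x=E\cap\operatorname{co}(\{x\}\cup D)$ is compact and contains $x$. Moreover, $y\in E_x$ implies $E_y\subset E_x$. By compactness and Zorn's lemma, some $E_x$ is minimal.

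If $y\in E_x$, then $x\in E_y$ by minimality. So $y=(1-s)x+sd$ and $x=(1-t)y+td'$, with $d,d'\in D$ and $s,t\in[0,1]$. If $s>0$, substitution gives $x\in[d,d']\subset D$, which is impossible. Hence $y=x$. ∎

*Proof of Proposition 4.1.* After composing with $\arctan$, we may assume that $f$ is bounded. Let $E(v)$ be the set of minimizers of $f(\cdot,v)$, and $F(u)$ the set of maximizers of $f(u,\cdot)$. These sets are convex. They are closed by (2), and nonempty by the singleton case of Theorem 3.1.

Call a pair $(U',V')$ of nonempty closed convex subsets of $U,V$ *admissible* if $E(v)$ meets $U'$ for every $v\in V'$, and $F(u)$ meets $V'$ for every $u\in U'$. By compactness, the intersection of a chain of admissible pairs is admissible. So there is a minimal admissible pair.

The restriction of $f$ to this pair satisfies (H) and (B). Its saddle points are saddle points of $f$, and its admissible pairs are admissible for $f$. We may therefore assume that $(U,V)$ is the only admissible pair.

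Take the net of Lemma 2.1 for $f$, and put
$$D_\alpha=\overline{\operatorname{co}}\{a_\beta:\beta\succeq\alpha\},\qquad U_\infty=\bigcap_\alpha D_\alpha,\qquad V_\infty=\bigcap_\alpha\overline{\operatorname{co}}\{b_\beta:\beta\succeq\alpha\}.$$
These sets are nonempty, compact and convex. By (3) and the convexity of the level sets, for all $u$ and $v$,
$$V_\infty\subset\overline{\{f(u,\cdot)\ge r\}}\quad(r<c),\qquad U_\infty\subset\overline{\{f(\cdot,v)\le r\}}\quad(r>c).\tag{12}$$

**Claim.** Let $v\in V_\infty$ and $u_0\in E(v)$, and suppose that $m=f(u_0,v)<c$. Then

1. for all large $\alpha$, the segment $[u_0,a_\alpha]$ contains a point of $E(v)$ other than $u_0$;
2. $V_\infty\ne V$.

Indeed, by (12) and Lemma 4.1 there is $v_0$ such that $f(u_0,v_0)>c$ and $f(u_0,\cdot)=m$ on $(v_0,v]$. Choose $r$ with $c<r<f(u_0,v_0)$. By (3), Lemma 4.2 applies with $u'=a_\alpha$ for all large $\alpha$. The resulting point $u$ belongs to $E(v)$, which proves assertion 1. Applying (2) to $-f(u,\cdot)$ on $[v_0,v]$ gives $v_0\notin\overline{\{f(u,\cdot)\ge m\}}$. By (12), $v_0\notin V_\infty$, which proves assertion 2.

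Next we show that $(U_\infty,V_\infty)$ is admissible. Suppose that $v\in V_\infty$ and $E(v)\cap U_\infty=\emptyset$. Let $m=\min_Uf(\cdot,v)$.

If $m\ge c$, then any $a\in U_\infty$ satisfies $f(a,v)>c$. By (12), Lemma 4.1 applies to $-f(\cdot,v)$ at $a$, with $-c$ in place of $c$. It yields a value of $f(\cdot,v)$ below $c$, a contradiction. Hence $m<c$.

By compactness, $E(v)$ is disjoint from some $D_\alpha$. The point $u_0\in E(v)$ given by Lemma 4.3 then contradicts assertion 1. Thus $E(v)$ meets $U_\infty$ for every $v\in V_\infty$. By symmetry, $F(u)$ meets $V_\infty$ for every $u\in U_\infty$.

Minimality now gives $U_\infty=U$ and $V_\infty=V$. By assertion 2, $f\ge c$ everywhere. By symmetry, $f\le c$ everywhere. So $f$ is constant on the minimal admissible pair, and each of its points is a saddle point. ∎

This completes the proof of Theorem 4.1.

**Remark 4.1.** In the counterexample, one player compares the values of $g$ and the other only those of $g^+$. The coupled condition then tolerates a failure of upper semicontinuity of $g(x,\cdot)$ at negative levels, without the jump of Lemma 4.1. A curve with property (5) exists precisely when $C$ is not a half-space.

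## 5. CONCLUSION

On compact convex sets and under (H), two natural improvements of [2] fail, and we have determined where. The coupled condition cannot be replaced by the separate one unless both sets are finite dimensional or one is a singleton. The existence statement does not extend to $(VSP)_1$ for any cone other than a half-space. On the other hand, the separate condition suffices for $(VSP)$ under either of the assumptions of Corollary 3.1.

One question raised by Remark 2.2 remains. We have shown that (H) and (B) yield a solution of $(VSP)$ when $C$ is a half-space or the sections are semistrict. We have neither proved nor disproved this for arbitrary cones and sections. We have also not treated noncompact sets, or the problem of [2] in which both inequalities are strong.
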